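\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\B}{\mathrm B}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\Supp}{\operatorname{Supp}}

\title{The resolution of the DTM and of the $k$-PDTM under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance to measure (DTM) and its $k$-ball coreset, the $k$-PDTM of Br\'echeteau and Levrard, are designed to infer the topology of a shape from noisy data. For Gaussian noise of variance $\sigma^2$ per coordinate in $\R^d$ and a mass parameter $h$, their standard guarantees stop at the scale $\sigma\sqrt{d/h}$.

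We identify what the DTM computes beyond this scale. As $h\to0$, uniformly in the dimension, it is an increasing function of the negative log-density of the clean measure smoothed by a Gaussian kernel. The kernel has an explicit variance $\tau\asymp\sigma^2(1+\sqrt{d/\log(1/h)})$. This yields thresholds with exact constants. Every shape of radius less than $(1-o(1))\sqrt\tau$ gives contractible sublevel sets, and a $d'$-sphere of radius $R$ is detected if and only if $R^2>(d'+1)\tau$.

We then prove that the $k$-PDTM with $k\ge2/h$ balls reaches this resolution in sup norm, up to a factor $\sqrt{\log(1/h)}$, although it only minimizes an $L_1$ criterion. Under arbitrary Wasserstein noise it attains the optimal rate. Both guarantees hold for point clouds and for the output of a polynomial-time algorithm.
\end{abstract}

\section{Introduction}

\subsection{Background on geometric inference with noise}

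Let $P$ be a probability measure with compact support $M\subset\R^d$. The topology of $M$ can be read from the sublevel sets of the distance function $\dd_M$. When only a noisy version $Q$ of $P$ is available, Chazal, Cohen-Steiner and M\'erigot \cite{CCM} replace $\dd_M$ with the following function. Throughout, $\B(x,r)$ is a closed ball and $Qf(u)$ is the integral of $f$ against $Q$.

\begin{definition}[DTM]
For $h\in(0,1)$,
\[\dd^2_{Q,h}(x)=\frac1h\int_0^h\delta^2_{Q,l}(x)\,\dd l,\qquad \delta_{Q,l}(x)=\inf\{r>0\mid Q(\B(x,r))>l\}.\]
\end{definition}

Call $P$ $(a,d')$-standard if $P(\B(y,r))\ge ar^{d'}\wedge1$ for all $y\in M$ and $r>0$. For such measures, the basic guarantee \cite{CCM,CFL} is
\begin{equation}\label{eq:classical}
\|\dd_{Q,h}-\dd_M\|_\infty\le(h/a)^{1/d'}+W_2(P,Q)/\sqrt h .
\end{equation}
For a cloud of $n$ points, the sublevel sets of the DTM are usually replaced with unions of $n$ balls \cite{GMM,BCOS}. Br\'echeteau and Levrard \cite{BL} use only $k\ll n$ balls, chosen by a criterion of $k$-means type. They call the resulting function the $k$-PDTM. Their aim is to handle noise and large samples together, and two questions remain on the way to it.

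The first is how much noise these functions tolerate. If $Q=P*\NN(0,\sigma^2I_d)$, the noise term in \eqref{eq:classical} is bounded by $\sigma\sqrt{d/h}$, and the bounds of \cite{GMM,BL} involve the same quantity. In the experiment of both papers it is about $7$, for loops of radius less than $1.5$, and yet the loops are recovered. Other analyses of density filtering and local averaging, such as \cite{NSW,Shen}, allow $\sigma\sqrt d$ to be comparable to the reach. On the negative side, persistence diagrams are known to degrade as $d$ grows \cite{DBK,HIKL}. To our knowledge, the noise level at which the DTM fails has not been located.

The second is whether the $k$-PDTM is as accurate as the DTM. It minimizes an average, whereas topological inference needs a uniform bound. The uniform bound of \cite[Section 3.4]{BL} contains the term $\Delta^{2/(d'+2)}$, with $\Delta^2=P\dd^2_{Q,h,k}(u)$. For a noiseless manifold and $k\asymp1/h$, this gives $h^{2/(d'(d'+2))}$ instead of the rate $h^{1/d'}$ of \eqref{eq:classical}.

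\subsection{Contribution}

Set $L=\log(1/h)$. Define $\theta\in(0,1)$ and the \emph{effective variance} $\tau$ by
\begin{equation}\label{eq:tau}
\theta-1-\log\theta=\frac{2L}{d},\qquad \tau=\frac{\sigma^2}{1-\theta}.
\end{equation}
We will see that $\max(1,\frac12\sqrt{d/L})\le\tau/\sigma^2\le1+\frac12\sqrt{d/L}$.

Our first result (Theorem \ref{thm:law}) describes the DTM of $Q=P*\NN(0,\sigma^2I_d)$ on the whole space. For an increasing function $\psi$ that does not depend on $P$,
\[\psi^{-1}\circ\dd_{Q,h}(x)=\Big(-2\tau\log Pe^{-\|x-u\|^2/2\tau}\Big)^{1/2}+O\Big(H\sqrt{\tau/L}\Big).\]
Here $H$ is a logarithmic measure of the size of $M$, and the implied constant is absolute. So the DTM has the level sets of the density of $P*\NN(0,\tau I_d)$: it multiplies the variance of the noise by $1/(1-\theta)$. It follows that its resolution is $\sqrt\tau\asymp\sigma(1+d/L)^{1/4}$, and the thresholds come with exact constants (Theorem \ref{thm:blind} and Corollary \ref{cor:sphere}). When $1\ll L\ll d$, for instance, a circle of radius $R$ is lost at $\sigma\sim R(L/d)^{1/4}$. Contrary to what \eqref{eq:classical} suggests, the tolerance to Gaussian noise improves as $h$ decreases.

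Our second result (Theorem \ref{thm:kpdtm}) is a uniform bound for the $k$-PDTM, with no loss of exponent, for every $k\ge2/h$. It gives back \eqref{eq:classical} up to an absolute constant, which is optimal. It also covers noise of large norm, provided this norm is concentrated. For Gaussian noise the error term is $\sqrt{\tau L}$ (Theorem \ref{thm:sample}), while in high dimension the $k$-PDTM cannot resolve the scale $c\sqrt\tau$ (Proposition \ref{prop:collapse}). In particular, the homotopy type of a fixed manifold is recovered from $O(\sqrt d)$ points and $O(1)$ balls, under Gaussian or isotropic log-concave noise whose norm grows like $d^{1/4}$.

Several ingredients have precedents. For fixed $d$ and $h\to0$ one has $\tau\to\sigma^2$, and the link between the DTM and the density of $Q$ is known \cite{Biau}. Level sets of Gaussian kernel estimates were proposed for geometric inference in \cite{PWZ}. The scale $\sigma d^{1/4}$ is the classical one for pairwise distances in Gaussian mixtures \cite{DS}. Our exchange argument descends from local search for clustering \cite{Arya,Kanungo} and from the study of optimal quantizers \cite{Gruber}. Small summaries of the DTM can also be built greedily \cite{HK,BDWW}, with errors proportional to the value of the DTM, which is of order $\sigma\sqrt d$ in high dimension.

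The results have three limitations. The sharp constants are proved for the population DTM and isotropic Gaussian noise. For the $k$-PDTM, a factor $\sqrt L$ separates the upper and lower bounds. Finally, the lower bounds concern these two functions only: with enough data, other methods separate clusters at scales below $\sigma d^{1/4}$ \cite{EGV}.

\subsection{Organization of the paper}

Section \ref{sec:dtm} studies the DTM of a Gaussian convolution. Section \ref{sec:kpdtm} contains the uniform bounds for the $k$-PDTM. Section \ref{sec:cloud} gives the algorithm and the guarantee for point clouds. Proofs not given in the text are in the Appendix. The letters $c$ and $C$ denote positive absolute constants.

\section{The DTM of a Gaussian convolution}\label{sec:dtm}

\subsection{Notation and definitions}

Let $Q$ have a finite second moment. A \emph{local measure} of $Q$ is a probability measure $\mu$ with $h\mu\le Q$. Writing $m(\mu)$ for its mean and $v(\mu)$ for its variance, we set
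\[f_\mu(x)=\mu\|x-u\|^2=\|x-m(\mu)\|^2+v(\mu).\]
By \cite[Proposition 3.3]{CCM}, $\dd^2_{Q,h}(x)=\min_\mu f_\mu(x)$. The minimum is attained at the normalized mass $h$ nearest to $x$, denoted by $Q_{x,h}$; ties are broken in a fixed way. We also use the standard dual formula for an average of quantiles \cite{RU},
\begin{equation}\label{eq:dual}
\dd^2_{Q,h}(x)=\max_{t\ge0}\Big\{t-\frac1hQ\big(t-\|x-u\|^2\big)_+\Big\},
\end{equation}
where the maximum is attained at $t=\delta^2_{Q,h}(x)$.

In the rest of this section, $Q=P*\NN(0,\sigma^2I_d)$ and $\tau$ is given by \eqref{eq:tau}. Let $\psi(z)$ be the DTM of $\NN(0,\sigma^2I_d)$ at a point of norm $z$. The function $\psi$ is continuous, strictly increasing and unbounded, and it depends only on $(d,\sigma,h)$. Composing with $\psi^{-1}$ merely relabels sublevel sets. Finally, put
\[D_{P,\tau}(x)=\Big(-2\tau\log Pe^{-\|x-u\|^2/2\tau}\Big)^{1/2}.\]

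\subsection{From balls to Gaussian kernels}

\begin{theorem}\label{thm:law}
There is an absolute constant $C_0$ such that the following holds for all $d\ge1$ and $\sigma>0$. Let $H\ge\max(1,\log L)$ satisfy $P(\B(y,\sqrt{\tau/L}))\ge e^{-H}$ for every $y\in M$. If $L\ge C_0H$, then
\[\big\|\psi^{-1}\circ\dd_{Q,h}-D_{P,\tau}\big\|_\infty\le CH\sqrt{\tau/L}.\]
Moreover, $\dd_M\le\psi^{-1}\circ\dd_{Q,h}\le\dd_M+C\sqrt{\tau H}$.
\end{theorem}

For a fixed standard measure and a fixed $\tau$, one may take $H=O(\log L)$. The first error then tends to $0$ with $h$, however $d$ varies. By the stability of persistence diagrams \cite{CSGO}, both bounds also hold for the bottleneck distance between the corresponding diagrams.

The proof is in Section \ref{app:law}. It uses \eqref{eq:dual} to write $(\psi^{-1}\circ\dd_{Q,h}(x))^2$ as a generalized mean of $\|x-Y\|^2$, where $Y\sim P$. The function generating this mean is an integrated noncentral $\chi^2$ distribution function. Its logarithmic derivative turns out to be close to $-1/(2\tau)$ on the relevant range, in every dimension.

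\subsection{The resolution limit of the DTM}

Below the scale $\sqrt\tau$, no topology survives. The next statement is not asymptotic.

\begin{theorem}\label{thm:blind}
Assume that $M\subset\B(0,K)$ with $K^2(1+3/L)\le\tau$. Then, for every $h'\in[h,1)$, the function $\dd_{Q,h'}$ has a single critical point, and its nonempty sublevel sets are contractible.
\end{theorem}

The proof is in Section \ref{app:blind}. The choice $h=1/n$ covers at once all the mass parameters that are meaningful for $n$ observations. The case $d'=0$ of the following corollary shows that the constant $1$ in front of $\tau$ cannot be increased.

\begin{corollary}\label{cor:sphere}
Let $P$ be uniform on a round $d'$-sphere of radius $R$. Let $h\to0$, let $d>d'$ vary arbitrarily, and adjust $\sigma$ so that $\tau$ is constant. Then the reduced persistence diagram of $\psi^{-1}\circ\dd_{Q,h}$ converges. The limit is empty if $R^2\le(d'+1)\tau$. Otherwise it consists of a single bar, of degree $d'$.
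\end{corollary}

\begin{proof}
By Theorem \ref{thm:law}, it suffices to describe the diagram of $D_{P,\tau}$. Center the sphere at $0$. A component of $x$ orthogonal to the span of the sphere adds its squared norm to $D^2_{P,\tau}(x)$, so we may work in this span. There,
\[D^2_{P,\tau}(x)=\|x\|^2+R^2-2\tau\log Pe^{\langle x,u\rangle/\tau},\qquad Pe^{\langle x,u\rangle/\tau}=\prod_{i\ge1}\Big(1+\frac{R^2\|x\|^2}{\tau^2j_i^2}\Big),\]
where the $j_i$ are the positive zeros of the Bessel function $J_{(d'-1)/2}$. Hence $D^2_{P,\tau}$ is a strictly convex function of $\|x\|^2$, tending to $+\infty$. Since $P\langle x,u\rangle^2=R^2\|x\|^2/(d'+1)$, its slope at $0$ is $1-R^2/((d'+1)\tau)$. If this slope is nonnegative, all nonempty sublevel sets are balls. Otherwise they are first spherical shells and then balls.
\end{proof}

\section{The $k$-PDTM: uniform guarantees}\label{sec:kpdtm}

For a $k$-tuple $S=(\mu_1,\dots,\mu_k)$ of local measures of $Q$, set
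\[f_S=\min_if_{\mu_i},\qquad \RR(S)=Qf_S(u),\qquad \dd_S=\sqrt{f_S-\min f_S}.\]
A $k$-PDTM is a function $\dd_{Q,h,k}=\sqrt{f_S}$, where $S$ minimizes $\RR$ among tuples of measures $Q_{t,h}$ and their limits as $t$ goes to infinity \cite{BL}. The function $\dd_S$ is a power distance with the same sublevel sets, which are unions of $k$ balls. Subtracting $\min f_S=\min_iv(\mu_i)$ plays the role of $\psi^{-1}$ and needs no knowledge of the noise.

\subsection{Stable tuples and perturbations}

We do not need global optimality, only the following weaker property.

\begin{definition}
A tuple $S$ is \emph{$\varepsilon$-stable} if replacing one $\mu_i$ with a measure $Q_{t,h}$, $t\in\Supp(Q)$, never lowers $\RR$ by more than $h\varepsilon^2$.
\end{definition}

A $k$-PDTM is $0$-stable. An $\epsilon$-approximation in the sense of \cite{BL} is $\sqrt{\epsilon/h}$-stable.

Next, we measure noise in a way that ignores a common shift of all squared distances. Let $(Y,X)$ be a coupling of $P$ and $Q$, with $Y\in\Supp(P)$ and $X\in\Supp(Q)$ at every outcome. A \emph{weight} is a random variable $w$ with $0\le w\le1/h$ and $\E w=1$. We put
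\[f_w(x)=\E\,w\|x-X\|^2,\qquad \Delta_w(y)=\big(\E\,w\|y-Y\|^2\big)^{1/2}.\]
The functions $f_w$ are exactly the functions $f_\mu$. Indeed, the law of $X$ under a weight is a local measure, and a local measure $\mu$ comes from the weight $\frac{\dd\mu}{\dd Q}(X)$.

\begin{definition}\label{def:pert}
The measure $Q$ is an \emph{$\eta$-perturbation} of $P$ with offset $s\in\R$ if there are a coupling and a random variable $\zeta\ge0$ such that, for every weight $w$,
\[\|\E\,w(X-Y)\|\le\eta,\qquad \E\,w\zeta^2\le\eta^2,\]
and, at every outcome,
\begin{equation}\label{eq:pert}
\big|f_w(X)-2s-\Delta_w(Y)^2\big|\le2\zeta\Delta_w(Y)+\zeta^2.
\end{equation}
\end{definition}

\subsection{Geometric inference with stable tuples}

\begin{theorem}\label{thm:kpdtm}
Let $M$ be a compact set with $P(M)=1$ and $P(\B(y,r))\ge h$ for all $y\in M$. Let $Q$ be an $\eta$-perturbation of $P$, with any offset $s$. If $k\ge2/h$, every $\varepsilon$-stable $k$-tuple satisfies
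\[\|\dd_S-\dd_M\|_\infty\le17(r+\eta)+\varepsilon.\]
If $s=0$, the same bound holds for $\sqrt{f_S}$.
\end{theorem}

\begin{proof}
Let $w_i$ be the weight of $\mu_i$, and set $\Delta_i=\Delta_{w_i}$ and $\Delta=\min_i\Delta_i$. These functions are $1$-Lipschitz and at least $\dd_M$. Put $\Gamma=\max_M\Delta$ and $\kappa=r+\eta$. Put also $e_i=f_{\mu_i}(X)-2s$ and $e=\min_ie_i$. By \eqref{eq:pert},
\begin{equation}\label{eq:e}
e_i\le(\Delta_i(Y)+\zeta)^2,\qquad e\ge(\Delta(Y)-\zeta)_+^2-2\zeta^2\ge\Delta(Y)^2-2\Gamma\zeta-2\zeta^2.
\end{equation}
We bound $\Gamma$ by comparing the gain from adding a ball with the cost of removing one.

\emph{Adding a ball.} Choose $y\in M$ with $\Delta(y)=\Gamma$, and let $A$ be the event $\|Y-y\|\le r$. Since $\mathbb P(A)\ge h$, we have $\E[\zeta^2\mid A]\le\eta^2$. So some outcome in $A$ has $\zeta\le\eta$. Let $(y_0,t)$ be the value of $(Y,X)$ at this outcome. Let $\nu=Q_{t,h}$, and let $w$ be its weight.

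Apply \eqref{eq:pert} at this outcome to the weight proportional to $\mathbf 1_{\|Y-y_0\|\le r}$. Since $\nu$ minimizes $f_\mu(t)$, this gives $f_\nu(t)-2s\le(r+\eta)^2$. Applying \eqref{eq:pert} to $w$ then gives
\[(\Delta_w(y_0)-\eta)^2\le(r+\eta)^2+2\eta^2\le(r+2\eta)^2.\]
Thus $\Delta_w\le3\kappa$ on $\B(y,r)$, and $\E[f_\nu(X)-2s\mid A]\le16\kappa^2$. On the other hand, \eqref{eq:e} yields
\[\E[e\mid A]\ge(\Gamma-r)_+^2-2\Gamma\eta-2\eta^2\ge\Gamma^2-2\kappa\Gamma-2\kappa^2.\]
Therefore
\begin{equation}\label{eq:gain}
Q(f_S-f_\nu)_+(u)\ge h(\Gamma^2-2\kappa\Gamma-18\kappa^2).
\end{equation}

\emph{Removing a ball.} Take a maximal subset of $M$ whose points are more than $2r$ apart. It has at most $1/h$ elements, and it is a $2r$-covering of $M$. For each of its points, mark an index minimizing $\Delta_i$ at that point. Let $J$ be the index marked by the point nearest to $Y$, so that $\Delta_J(Y)\le\Delta(Y)+4r$. Let $I$ be the first index with $e_I=e$.

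Deleting an unmarked $\mu_i$ raises $\RR$ by at most $\E\mathbf 1_{I=i}(e_J-e)$. By \eqref{eq:e} and $\E\zeta^2\le\eta^2$, these costs add up to at most
\[\E(e_J-e)\le2\Gamma(4r+\eta)+(4r+\eta)^2+2\Gamma\eta+2\eta^2\le8\kappa\Gamma+16\kappa^2.\]
At least $1/h$ indices are unmarked. So one of them can be deleted at a cost of at most $h(8\kappa\Gamma+16\kappa^2)$.

\emph{The exchange.} After this deletion, adding $\nu$ lowers $\RR$ by at least the amount \eqref{eq:gain}. Stability forces $\Gamma^2-10\kappa\Gamma-34\kappa^2\le\varepsilon^2$, hence $\Gamma\le13\kappa+\varepsilon$. Since $\Delta$ is $1$-Lipschitz, $\dd_M\le\Delta\le\dd_M+\Gamma$ on $\R^d$.

\emph{Back to the observed balls.} Let $(m_i,v_i)$ and $(m_i^\circ,v_i^\circ)$ be the means and variances of $X$ and of $Y$ under $w_i$. Then $\|m_i-m_i^\circ\|\le\eta$. Integrating \eqref{eq:pert} for $w_i$ against $w_i$ gives $|v_i-s-v_i^\circ|\le\eta\sqrt{2v_i^\circ}+\eta^2/2$. It follows that $v_i-s+\eta^2\ge0$ and
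\[\Big|\sqrt{v_i-s+\eta^2}-\sqrt{v_i^\circ}\Big|\le\sqrt{3/2}\,\eta.\]
Now $\Delta_i(x)^2=\|x-m_i^\circ\|^2+v_i^\circ$. By the triangle inequality in $\R^{d+1}$, the function $g=\sqrt{f_S-s+\eta^2}$ satisfies $|g-\Delta|\le2\eta$. In particular $\min g\le\Gamma+2\eta$. Since $g-\min g\le\dd_S\le g$, we obtain $\|\dd_S-\dd_M\|_\infty\le\Gamma+4\eta$. When $s=0$, the bound for $\sqrt{f_S}$ follows from $g-\eta\le\sqrt{f_S}\le g$.
\end{proof}

The function $\dd_S$ is distance-like in the sense of \cite{CCM}. So, by \cite[Theorem 4.6]{CCM}, as soon as the error is a small enough fraction of the reach of $M$, a sublevel set of $\dd_S$ is homotopy equivalent to $M$.

\subsection{Optimality under Wasserstein noise}

\begin{corollary}\label{cor:wass}
Let $P$ be $(a,d')$-standard, and let $Q$ have a finite second moment. For $k\ge2/h$, every $k$-PDTM of $Q$ satisfies
\[\|\dd_{Q,h,k}-\dd_M\|_\infty\le17(h/a)^{1/d'}+34\,W_2(P,Q)/\sqrt h.\]
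\end{corollary}

\begin{proof}
Take an optimal coupling, and set $W=W_2(P,Q)$ and $\zeta=\|X-Y\|+W/\sqrt h$. Minkowski's inequality gives $|f_w(X)^{1/2}-\Delta_w(Y)|\le\zeta$. Hence Definition \ref{def:pert} holds with $s=0$ and $\eta=2W/\sqrt h$.
\end{proof}

For $h\asymp W^{2d'/(d'+2)}$, the error is of order $W^{2/(d'+2)}$, and no procedure does better. Indeed, let $\|y\|=z$ with $az^{d'}\le1/2$. The measures $\delta_0$ and $(1-az^{d'})\delta_0+az^{d'}\delta_y$ are both standard. They lie at Wasserstein distance $\sqrt a\,z^{1+d'/2}$, while their distance functions differ by $z$.

The number of balls also has the optimal order. If a $k$-power distance is within $z$ of $\dd_M$, then $k$ balls of radius $z$ cover $M$. On a $d'$-manifold this requires $k\gtrsim z^{-d'}$.

\subsection{The resolution limit of the $k$-PDTM}

Under Gaussian noise, below the scale $\sqrt\tau$, the $k$-PDTM behaves like a single ball.

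\begin{proposition}\label{prop:collapse}
Let $M\subset\B(0,K)$, $Q=P*\NN(0,\sigma^2I_d)$, $h\le1/e$ and $k\ge2$. Assume that $K_1=K+\sigma\sqrt{2\log k}$ is at most $\sqrt\tau$. If $S$ defines a $k$-PDTM of $Q$, then some $\mu\in S$ satisfies
\[f_\mu-80K_1^4/\tau\le f_S\le f_\mu\quad\text{on }\B(0,K_1).\]
In particular, if $M=\{y,-y\}$ with $\|y\|^2=\tau/1280\ge2\sigma^2\log k$, then $\|\dd_S-\dd_M\|_\infty\ge\|y\|/2$.
\end{proposition}

The proof is in Section \ref{app:collapse}.

\section{Inference from noisy point clouds}\label{sec:cloud}

Let $Q_n$ be the empirical measure of $X_1,\dots,X_n$, and let $h=q/n$ for an integer $q$.

\subsection{An algorithm for stable tuples}

The following procedure adds an exchange step to the Lloyd-type algorithm of \cite{BL}.

\begin{enumerate}
\item For each $j$, compute the uniform measure $\nu_j$ on the $q$ nearest neighbors of $X_j$. Start from any $k$ of these measures.
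\item Optionally, run a few Lloyd steps: replace each measure whose weighted Vorono\"i cell is nonempty with the uniform measure on the $q$ points nearest to the mean of that cell.
\item If exchanging some $\mu_i$ for some $\nu_j$ lowers $\RR$ by more than $h\varepsilon^2$, do so and return to step 2. Otherwise output $S$.
\end{enumerate}

The output is $\varepsilon$-stable by construction. Lloyd steps do not increase $\RR$ \cite{BL}, and $0\le\RR\le\max_{i,j}\|X_i-X_j\|^2$. Hence there are at most $\max_{i,j}\|X_i-X_j\|^2/(h\varepsilon^2)$ exchanges, and each takes time polynomial in $n$, $k$ and $d$.

Step 3 cannot be omitted. For $Q_n=(1-2h)\delta_0+2h\delta_y$ with $h<1/4$, the tuple $(\delta_0,\dots,\delta_0)$ is a fixed point of Lloyd's iteration, and it misses $y$.

\subsection{Proximity to the distance to the support}

We observe $X_i=Y_i+V_i+Z_i$. The $Y_i$ form an $n$-sample from an $(a,d')$-standard measure with support $M$. The $V_i$ are arbitrary displacements with $\frac1n\sum\|V_i\|^2\le W^2$; they may create outliers. The $Z_i$ are independent copies of a vector $Z$, and are independent of all the $Y_j$ and $V_j$. With $s=\E\|Z\|^2$ and $Z'$ an independent copy of $Z$, define
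\[A_p=\max\Big\{\sup_{\|e\|=1}\big\|\langle Z,e\rangle^2\big\|_{L_p},\ \big\|\|Z\|^2-s\big\|_{L_p},\ \big\|\langle Z,Z'\rangle\big\|_{L_p}\Big\}.\]

\begin{theorem}\label{thm:sample}
Let $h\le1/2$, $p\ge\max(1,L)$, $nh\ge8p$ and $k\ge2/h$. With probability at least $1-4e^{-p}$, every $\varepsilon$-stable $k$-tuple for $Q_n$ satisfies
\[\|\dd_S-\dd_M\|_\infty\le C\left(\Big(\frac{2h}a\Big)^{1/d'}+\frac W{\sqrt h}+\sqrt{A_p}+\sqrt{\frac s{nh}}\right)+\varepsilon.\]
If $Q_n$ is replaced with the law of $Y_1+Z_1$, the bound holds deterministically, without the second and fourth terms.
\end{theorem}

The proof is in Section \ref{app:sample}. The total variance $s$ of the noise enters only through a term that vanishes as $n$ grows.

For $Z\sim\NN(0,\sigma^2I_d)$, we have $A_p\le C\sigma^2(\sqrt{dp}+p)$. With $p\asymp L$ and $nh\ge\sqrt d$, the last two terms in the parentheses are therefore $O(\sqrt{\tau L})$. This is within a factor $\sqrt L$ of the limits given by Theorem \ref{thm:blind} and Proposition \ref{prop:collapse}.

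The exponent $1/4$ of the dimension is not specific to Gaussian noise. Let $Z$ be centered and log-concave, with covariance $\sigma^2I_d$. The thin-shell theorem \cite{KL} states that $\operatorname{Var}\|Z\|^2\le C\sigma^4d$. Moreover, quadratic polynomials $g$ of log-concave vectors satisfy $\|g\|_{L_p}\le Cp^2\|g\|_{L_2}$ \cite{CW}. Hence $\sqrt{A_p}\le Cp\,\sigma d^{1/4}$.

\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:dtm}}

By scaling, we assume $\sigma=1$.

\subsection{Estimates for noncentral $\chi^2$ distributions}

For $t\in(0,d)$, set
\[\theta_t=\frac td,\qquad\tau_t=\frac1{1-\theta_t},\qquad\ell_t=\frac d2(\theta_t-1-\log\theta_t).\]
At $t=d\theta$ we have $\ell_t=L$ and $\tau_t=\tau$. From $\tau_t^2\ell_t=\frac d2\sum_{j\ge0}(1-\theta_t)^j/(j+2)$, we see that $\tau_t^2\ell_t$ decreases with $t$ and that
\begin{equation}\label{eq:ell}
\frac d4\le\tau_t^2\ell_t\le\frac d{4\theta_t}.
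\end{equation}
Since $\theta_t\tau_t=\tau_t-1$, this proves the bounds on $\tau$ stated after \eqref{eq:tau}.

Let $\varphi_d(t;\rho)$ and $F_d(t;\rho)$ be the density and the distribution function of $\|z+Z\|^2$, where $Z\sim\NN(0,I_d)$ and $\|z\|^2=\rho$. Let $G_d(t;\rho)=\int_0^tF_d(s;\rho)\,\dd s$. This law is the mixture of the $\chi^2_{d+2j}$ laws with Poisson$(\rho/2)$ weights, which gives the classical identities
\[F_d-F_{d+2}=2\varphi_{d+2}=-2\partial_\rho F_d,\qquad G_d-G_{d+2}=2F_{d+2}=-2\partial_\rho G_d.\]
We will need the two decay rates
\[\alpha_d=-2\partial_\rho\log F_d=\Big(1+\frac{F_{d+2}}{2\varphi_{d+2}}\Big)^{-1},\qquad\beta_d=-2\partial_\rho\log G_d=\Big(1+\frac{G_{d+2}}{2F_{d+2}}\Big)^{-1}.\]

\begin{lemma}\label{lem:chi}
Let $d\ge1$ and $\rho\ge0$.
\begin{itemize}
\item[(i)] The function $t\mapsto\alpha_d(t;\rho)$ is nonincreasing.
\item[(ii)] If $t<d$, then
\[\frac1{\tau_t}\le\alpha_d\le\beta_d\le\frac1{\tau_t}+\frac{\theta_t(4\tau_t+\rho)}d\le\frac1{\tau_t}\Big(1+\frac{4+\rho/\tau_t}{4\ell_t}\Big).\]
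\item[(iii)] If $F_d(t;\rho)\le e^{-\ell}$ with $\ell\ge2$, then $1/\alpha_d\le1+6\sqrt{(d+\rho)/\ell}$.
\item[(iv)] If $t<d$, then $F_d(t;0)\le e^{-\ell_t}$. If also $\ell_t\ge1$, then $F_d(t;0)\ge ce^{-\ell_t}/\sqrt{\ell_t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\varphi,F,G$ for the functions of index $d+2$, with $\rho$ fixed.

(i) By Pr\'ekopa's theorem, the Gaussian measure of a ball is log-concave in the radius. It is also increasing, so $F$ is log-concave in $t$. Thus $F/\varphi$ is nondecreasing, which proves (i). It also gives $G\le F^2/\varphi$, that is, $\alpha_d\le\beta_d$.

(ii) As a function of $s$, the density $\varphi(s)$ is proportional to
\[s^{d/2}e^{-s/2}\sum_{j\ge0}\frac{(\rho s/4)^j}{j!\,\Gamma(d/2+1+j)}.\]
Termwise differentiation gives
\begin{equation}\label{eq:score}
\frac{d-s}{2s}\le\frac{\varphi'(s)}{\varphi(s)}\le\frac{d-s}{2s}+\frac\rho{2d}.
\end{equation}
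So $\varphi\le2\theta_t\tau_t\varphi'$ on $(0,t]$. Integrating once gives $F\le2\theta_t\tau_t\varphi$, hence $\alpha_d\ge1/\tau_t$. Integrating twice more gives
\[\tfrac12\int_0^t(t-s)^2\varphi(s)\,\dd s=\int_0^tG\le2\theta_t\tau_tG(t).\]
Now use $\int_0^t(s(t-s)\varphi(s))'\,\dd s=0$ and the upper bound in \eqref{eq:score}:
\[tF(t)\le\int_0^t(t-s)\Big(2+\frac{d-t}2+\frac{t-s}2+\frac\rho2\Big)\varphi(s)\,\dd s\le\frac{d-t+4\tau_t+\rho}2\,G(t).\]
We have $\beta_d=z/(1+z)$ with $z=2F/G$. This function of $z$ is increasing and concave. At $z=(d-t)/t$ it has value $1/\tau_t$ and slope $\theta_t^2$. The first upper bound on $\beta_d$ follows, and \eqref{eq:ell} gives the second.

(iii) Write $F(t)=e^{-\ell'}$, so that $\ell'\ge\ell$. The law $F$ has mean $b=d+2+\rho$ and variance $2b'$, where $b'=d+2+2\rho$. The tail bound $F(b-2\sqrt{b'z})\le e^{-z}$ of \cite[Lemma 8.1]{Birge} gives $b-t\le2\sqrt{b'\ell'}$. Cantelli's inequality gives $F(b+\sqrt{2b'})\ge1/2$. By log-concavity,
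\[\frac{\varphi(t)}{F(t)}\ge\frac{\ell'-\log2}{3\sqrt{b'\ell'}}\ge\frac16\sqrt{\ell/b'}.\]
We conclude using $b'\le3(d+\rho)$.

(iv) The upper bound is Chernoff's. If $\ell_t\ge1$, then (ii) gives $\alpha_d(t;0)\le2/\tau_t$. Hence
\[F_d(t;0)=\frac{2\varphi_{d+2}(t;0)}{\alpha_d(t;0)}\ge\tau_te^{-\ell_t}\frac{(d/2e)^{d/2}}{2\Gamma(d/2+1)}.\]
Stirling's formula and \eqref{eq:ell} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

Fix $x$. Let $U=\|x-Y\|^2$ with $Y\sim P$, and set
\[r=\sqrt{\tau/L},\qquad\rho_0=\dd_M(x)^2,\qquad\rho_1=(\dd_M(x)+r)^2,\qquad\Lambda=D^2_{P,\tau}(x).\]
Then $U\ge\rho_0$ and $\mathbb P(U\le\rho_1)\ge e^{-H}$. Consequently $\rho_0\le\Lambda\le\rho_1+2\tau H$.

Under $Q$, the distribution function of $\|x-u\|^2$ is $F_U(t)=\E F_d(t;U)\le F_d(t;\rho_0)$. So $\rho_*=(\psi^{-1}\circ\dd_{Q,h}(x))^2$ is well defined, and $\rho_*\ge\rho_0$. We take $C_0\ge4$.

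\medskip\noindent\emph{Step 1: a first bound, valid for all $x$.} Suppose $F_U(t)\le h$. For $\rho\ge\rho_1$ we have $F_d(t;\rho)\le e^HF_U(t)\le e^{-L/2}$. Lemma \ref{lem:chi}(iii) then gives $1/\alpha_d(t;\rho)\le C_1(\tau+\sqrt{\rho/L})$, with $C_1$ absolute. Define $\rho_2>\rho_1$ by
\[\rho_2-\rho_1=2C_1H\big(\tau+\sqrt{\rho_2/L}\big).\]
Integrating $\alpha_d$ from $\rho_1$ to $\rho_2$ yields $F_d(t;\rho_2)\le e^{-H}F_d(t;\rho_1)\le F_U(t)$. So each quantile of $F_U$ of order at most $h$ lies below the corresponding quantile of $F_d(\cdot;\rho_2)$. Hence $\rho_*\le\rho_2$. Solving for $\sqrt{\rho_2}$ and using $\tau\ge1$, we find
\begin{equation}\label{eq:crude}
\dd_M(x)\le\sqrt{\rho_*},\ \sqrt\Lambda\le\sqrt{\rho_1+CH\tau}+CHr.
\end{equation}
Since $H\le L$, this proves the second assertion of the theorem.

Let $c_1\in(0,1)$ be an absolute constant, to be chosen in Step 2. If $\rho_0\ge c_1\tau L$, the right-hand side of \eqref{eq:crude} is at most $\dd_M(x)+CHr/\sqrt{c_1}$, and the first assertion follows at $x$. From now on we assume $\rho_0<c_1\tau L$, and we set $N=H+\rho_0/\tau$. With constants that do not depend on $c_1$ or $C_0$,
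\begin{equation}\label{eq:near}
\rho_1,\ \rho_*\le C\tau N,\qquad\lambda:=\Lambda-\rho_0\le C\tau H.
\end{equation}

\medskip\noindent\emph{Step 2: locating the quantiles.} Let $C_2$ be a large absolute constant. Then choose $c_1$ and $1/C_0$ small enough that $C_2N\le L/2$. Put $t_-=d\theta$, and define $t_+\in(t_-,d)$ by $\ell_{t_+}=L-C_2N$.

For $\rho\le\max(\rho_1,\rho_*)$, Lemma \ref{lem:chi}(ii) gives $\alpha_d(t_+;\rho)\le C/\tau$. Together with Lemma \ref{lem:chi}(iv) and \eqref{eq:near}, this yields
\[F_d(t_+;\rho)\ge cL^{-1/2}e^{-L+C_2N-CN}\ge he^H.\]
Here $c$ and $C$ do not depend on $C_2$. The last inequality holds for $C_2$ large, because $N\ge H\ge\max(1,\log L)$. Hence $F_U(t_+)\ge h$ and $F_d(t_+;\rho_*)\ge h$. At $t_-$, both functions are at most $F_d(t_-;0)\le h$. So their $h$-quantiles lie in $[t_-,t_+]$. Since $\tau_t^2\ell_t$ decreases, every $t$ in this interval satisfies
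\begin{equation}\label{eq:taut}
\ell_t\ge L/2,\qquad\tau\le\tau_t\le\tau(1+C_2N/L).
\end{equation}

\medskip\noindent\emph{Step 3: $\rho_*$ is a generalized mean of $U$.} By \eqref{eq:dual} and the definition of $\rho_*$, the functions
\[t\mapsto t-\E G_d(t;U)/h\qquad\text{and}\qquad t\mapsto t-G_d(t;\rho_*)/h\]
have the same maximum. They attain it at the two quantiles of Step 2. Their difference is nonnegative at one quantile and nonpositive at the other. So there is $t\in[t_-,t_+]$ with
\begin{equation}\label{eq:mean}
G_d(t;\rho_*)=\E G_d(t;U).
\end{equation}

\medskip\noindent\emph{Step 4: this mean is almost exponential.} Fix this $t$. Put $V=U-\rho_0\ge0$, $v_*=\rho_*-\rho_0$, and
\[\gamma(v)=-2\tau_t\log\frac{G_d(t;\rho_0+v)}{G_d(t;\rho_0)},\qquad\lambda_t=-2\tau_t\log\E e^{-V/2\tau_t}.\]
Since $\gamma'=\tau_t\beta_d$, Lemma \ref{lem:chi}(ii) and \eqref{eq:taut} give, for all $v\ge0$,
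\begin{equation}\label{eq:gamma}
v\le\gamma(v)\le v+\frac CL\,v\Big(N+\frac v\tau\Big).
\end{equation}
The quantity $-2z\log\E e^{-V/2z}$ is nondecreasing in $z$, and its ratio to $z$ is nonincreasing. At $z=\tau$ it equals $\lambda$. So \eqref{eq:taut} gives $\lambda\le\lambda_t\le\lambda(1+CN/L)$.

Let $\tilde\E$ denote expectation after reweighting by $e^{(\lambda_t-V)/2\tau_t}$. Identity \eqref{eq:mean} reads $\gamma(v_*)=-2\tau_t\log\E e^{-\gamma(V)/2\tau_t}$. Using $\gamma(v)\ge v$ and Jensen's inequality, we get
\[\lambda_t\le\gamma(v_*)\le\lambda_t+\tilde\E[\gamma(V)-V].\]
Moreover $\tilde\E e^{V/2\tau_t}=e^{\lambda_t/2\tau_t}$. The functions $\log z$ and $(1+\log z)^2$ are concave on $[1,\infty)$, so
\[\tilde\E V\le\lambda_t,\qquad\tilde\E V^2\le\lambda_t^2+4\tau_t\lambda_t.\]
With \eqref{eq:gamma} and \eqref{eq:near}, this yields $\lambda\le\gamma(v_*)\le\lambda(1+CN/L)$. The same two displays give $v_*\le\gamma(v_*)\le v_*(1+CN/L)$. Therefore
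\[|\rho_*-\Lambda|=|v_*-\lambda|\le C\lambda N/L.\]
If $\lambda=0$ we are done. Otherwise, since $\lambda/\sqrt{\rho_0+\lambda}$ increases with $\lambda$ and $\lambda\le C\tau H$,
\[\big|\sqrt{\rho_*}-\sqrt\Lambda\big|\le\frac{CN}L\,\frac\lambda{\sqrt{\rho_0+\lambda}}\le\frac{CN}L\,\frac{\tau H}{\sqrt{\tau N}}\le CH\sqrt{\tau/L}.\]
This proves the first assertion. \qed

\subsection{Proof of Theorem \ref{thm:blind}}\label{app:blind}

Let $t(x)=\delta^2_{Q,h'}(x)$. By the implicit function theorem, $t(x)$ and $\dd^2_{Q,h'}$ are smooth. By \eqref{eq:dual}, $\dd^2_{Q,h'}$ lies above the function $x'\mapsto t(x)-\E G_d(t(x);\|x'-Y\|^2)/h'$ and touches it at $x$. Hence
\begin{align}
\tfrac12\nabla\dd^2_{Q,h'}(x)&=\tfrac1{h'}\E\big[F_{d+2}\,(x-Y)\big],\label{eq:grad}\\
\tfrac12\nabla^2\dd^2_{Q,h'}(x)&\succeq\tfrac1{h'}\E\big[F_{d+2}\,\big(I_d-\alpha_{d+2}(x-Y)(x-Y)^T\big)\big],\label{eq:hess}
\end{align}
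where $F_{d+2}$ and $\alpha_{d+2}$ are evaluated at $(t(x);\|x-Y\|^2)$.

By Lemma \ref{lem:chi}(iv), $t(x)\ge d\theta$. Apply Lemma \ref{lem:chi}(i), and then (ii) at $t=d\theta$ in dimensions $d$ and $d+2$. In dimension $d+2$, the parameters $\theta_t$ and $\tau_t$ decrease, and $1/\tau_t$ increases by at most $2\theta/d$. Using \eqref{eq:ell}, we obtain for $\rho\le4\tau$
\begin{equation}\label{eq:alpha}
\max(\alpha_d,\alpha_{d+2})(t(x);\rho)\le\frac1\tau+\frac{\theta(6\tau+\rho)}d\le\frac1\tau\Big(1+\frac5{2L}\Big).
\end{equation}

Let $x$ be a critical point. By \eqref{eq:grad}, $x$ is the mean of $Y$ reweighted by $F_{d+2}$. Hence $\|x\|\le K$, so that $\|x-Y\|^2\le4\tau$, and the reweighted mean of $\|x-Y\|^2$ is at most $K^2$. By \eqref{eq:hess}, \eqref{eq:alpha} and the assumption on $K$, the Hessian at $x$ is positive definite.

Thus $\dd^2_{Q,h'}$ is a proper smooth function whose critical points are all nondegenerate minima. Their basins under the descending gradient flow are open and partition $\R^d$, so there is exactly one. The flow contracts every nonempty sublevel set to this point. \qed

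\section{Proofs for Section \ref{sec:kpdtm}}

\subsection{Proof of Proposition \ref{prop:collapse}}\label{app:collapse}

Take $\sigma=1$, so that $K_1\ge1$. For $\|x\|\le K_1$ we have $\|x-Y\|^2\le4K_1^2\le4\tau$. Since $L\ge1$, \eqref{eq:alpha} bounds $\alpha_d$ and $\alpha_{d+2}$ by $4/\tau$. Also $F_{d+2}=(1-\alpha_d)F_d$ and $\E F_d=h$. So \eqref{eq:hess} gives
\begin{equation}\label{eq:convex}
\tfrac12\nabla^2\dd^2_{Q,h}\succeq(1-20K_1^2/\tau)I_d\quad\text{on }\B(0,K_1).
\end{equation}

Partition $\R^d$ according to the first index attaining $f_S$. Some cell has $Q$-mass at least $1/k$. Let $\mu$ be the corresponding local measure, and let $t$ be the mean of $Q$ on the cell. A standard Gaussian vector conditioned on an event of probability at least $1/k$ has a mean of norm at most $\sqrt{2\log k}$. Hence $\|t\|\le K_1$.

The average of $f_\mu$ over the cell equals $f_\mu(t)$ plus the variance of the cell. Replacing $\mu$ with $Q_{t,h}$ cannot lower $\RR$, so $f_\mu(t)=\dd^2_{Q,h}(t)$. Thus $f_\mu$, whose Hessian is $2I_d$, is tangent to $\dd^2_{Q,h}$ at $t$. By \eqref{eq:convex}, for $\|x\|\le K_1$,
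\[f_\mu(x)-\dd^2_{Q,h}(x)\le20K_1^2\|x-t\|^2/\tau\le80K_1^4/\tau.\]
The first claim follows from $\dd^2_{Q,h}\le f_S\le f_\mu$.

In the two-point case, take $K=\|y\|$. Then $K_1\le2K$ and $80K_1^4/\tau\le K^2$. Since $f_\mu(y)+f_\mu(-y)=2f_\mu(0)+2K^2$, we get $f_S(y)+f_S(-y)\ge2f_S(0)$. So $\dd_S(0)\le\max(\dd_S(y),\dd_S(-y))$, whereas $\dd_M(0)=K$ and $\dd_M(\pm y)=0$. \qed

\section{Proofs for Section \ref{sec:cloud}}

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

We apply Theorem \ref{thm:kpdtm} to $Q_n$ and to the empirical measure $P_n$ of the $Y_i$, coupled by a uniform index in $\{1,\dots,n\}$. A weight is then a probability vector $\pi$ with entries at most $1/q$.

\emph{Mass of balls.} Let $r_0=(2h/a)^{1/d'}$. A maximal subset of $M$ whose points are more than $2r_0$ apart has at most $1/(2h)$ elements. By Chernoff's bound, the ball of radius $r_0$ around any one of them has $P_n$-mass less than $h$ with probability at most $e^{-nh/4}\le e^{-2p}$. So, with probability at least $1-e^{-p}$, we have $P_n(\B(y,3r_0))\ge h$ for all $y\in M$.

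\emph{The noise $Z$.} Condition on the $Y_i$ and $V_i$, and set $\tilde Y_i=Y_i+V_i$. Let $e_{ij}$ be a unit vector parallel to $\tilde Y_i-\tilde Y_j$, and put
\[\xi_{ij}=|\langle Z_i-Z_j,e_{ij}\rangle|+\big|\|Z_i-Z_j\|^2-2s\big|^{1/2}.\]
Then $\xi_{ii}^2=2s$, and $\|\xi_{ij}^2\|_{L_p}\le16A_p$ for $i\ne j$. For all $i,j$,
\begin{equation}\label{eq:pair}
\big|\|X_i-X_j\|^2-2s-\|\tilde Y_i-\tilde Y_j\|^2\big|\le2\xi_{ij}\|\tilde Y_i-\tilde Y_j\|+\xi_{ij}^2.
\end{equation}
By Markov's inequality, with probability at least $1-3e^{-p}$, the three quantities
\[\frac1{n^2}\sum_{i\ne j}\xi_{ij}^{2p},\qquad\frac1{n^2}\sum_{i\ne j}|\langle Z_i,Z_j\rangle|^p,\qquad\frac1n\sum_i\big|\|Z_i\|^2-s\big|^p\]
are all at most $(CA_p)^p$. We work on this event. Set
\[\tilde\zeta_i^2=\frac{2s}q+\Big(\frac1q\sum_{j\ne i}\xi_{ij}^{2p}\Big)^{1/p}.\]
Jensen's inequality and $h^{-1/p}\le e$ give, for every weight $\pi$,
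\[\sum_j\pi_j\xi_{ij}^2\le\tilde\zeta_i^2,\qquad\sum_i\pi_i\tilde\zeta_i^2\le\frac{2s}q+CA_p,\]
and
\[\Big\|\sum_i\pi_iZ_i\Big\|^2\le\frac1q\sum_i\pi_i\|Z_i\|^2+\sum_{i\ne j}\pi_i\pi_j|\langle Z_i,Z_j\rangle|\le\frac sq+CA_p.\]
Let $\tilde\Delta_i^2=\sum_j\pi_j\|\tilde Y_i-\tilde Y_j\|^2$. Averaging \eqref{eq:pair} over $j$ and using the Cauchy--Schwarz inequality, we get
\[|f_\pi(X_i)-2s-\tilde\Delta_i^2|\le2\tilde\zeta_i\tilde\Delta_i+\tilde\zeta_i^2.\]

\emph{The displacements $V$.} We have $\sum_j\pi_j\|V_j\|^2\le W^2/h$. So $\|\sum_j\pi_jV_j\|\le W/\sqrt h$, and $|\tilde\Delta_i-\Delta_\pi(Y_i)|\le\|V_i\|+W/\sqrt h$. It follows that \eqref{eq:pert} holds with $\zeta_i=\tilde\zeta_i+\|V_i\|+W/\sqrt h$. Thus $Q_n$ is an $\eta$-perturbation of $P_n$ with offset $s$, where
\[\eta=C\big(W/\sqrt h+\sqrt{A_p}+\sqrt{s/q}\big).\]
Theorem \ref{thm:kpdtm} with $r=3r_0$ gives the bound.

\emph{The population case.} Define $\xi$ as above from two independent copies of $(Y,Z)$. Take $\zeta^2=(h^{-1}\E'\xi^{2p})^{1/p}$, where $\E'$ integrates over the second copy. The same applications of Jensen's inequality, now without diagonal terms, give $\eta\le C\sqrt{A_p}$. Theorem \ref{thm:kpdtm} with $r=r_0$ concludes. \qed

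\end{document}
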